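# A short convergence proof for inexact proximal point methods for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burachik and Dutta [*SIAM J. Optim.*, 20 (2010), pp. 2653–2678] proved, without paramonotonicity, the convergence of two interior proximal methods with relative errors. One uses double regularizations, and the other uses the entropic Bregman distance rescaled by the smallest coordinate of the current iterate. We give a short proof under their assumptions: the operator is maximal monotone on $\mathbb R^n$, its domain meets the interior of the constraint set, a solution exists, and the stepsizes are bounded away from zero. A single argument handles both methods, and the inequality $\ln t\le t-1$ replaces the boundary analysis of the entropic case. For the standard induced distances, the argument also shows that it suffices for the squares of the stepsizes to have an infinite sum.

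**Key words.** maximal monotone operators, variational inequalities, proximal distances, relative errors, double regularizations, Bregman distances

**AMS subject classifications.** 47H05, 65K10, 90C25, 90C33

## 1. Introduction

Consider a maximal monotone operator $T:\mathbb R^n\rightrightarrows\mathbb R^n$ and a closed convex set $C$ whose interior meets the domain of $T$. The variational inequality $VIP(T,C)$ asks for a point $z$ with
$$0\in\hat T(z),\qquad \hat T:=T+N_C,$$
where $N_C$ is the normal cone operator of $C$. Interior proximal methods approach it through the subproblems
$$0\in\lambda_kT(x^k)+\nabla_1d(x^k,x^{k-1}),$$
in which the distance-like function $d$ keeps the iterates in $\operatorname{int}C$. The delicate part of their analysis is to show that an accumulation point on the boundary of $C$ is a solution, since $\nabla_1d(x^k,x^{k-1})$ need not tend to zero there.

For Bregman distances this step is usually carried out for paramonotone operators, as in the relative error method of Solodov and Svaiter [12]. That restriction is unnecessary for logarithmic-quadratic distances [2, 6] and double regularizations [10]. Silva, Eckstein, and Humes [11] removed it for suitably rescaled Bregman steps with summable errors. Burachik and Dutta [4, Theorem 5.6] then obtained convergence with relative errors and enlargements of $T$, both for double regularizations and for the rescaled entropy. Among later works, [8] studies an inexact method for pseudomonotone and quasimonotone maps. Laude [7] studies the unscaled Bregman method, obtaining convergence of the iterates when there is an interior solution and ergodic results without that assumption. We know of no proof of the theorem of [4] other than the original one.

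That proof goes through eight auxiliary results. Its core, [4, Theorem 5.4], isolates the coordinates that vanish in the limit, distinguishes cases according to the direction in which each of them moves, and extracts one nested subsequence for each such coordinate.

Our proof differs in three respects. First, we derive the basic descent inequality at an arbitrary point of the graph of $\hat T$, so that it yields both boundedness and optimality. Second, we bound its right-hand side by the tangent inequality for the distance as a convex function of its *second* argument. For the entropy, the gradient in that argument has the coordinates of the iterate as denominators, and the rescaling cancels them. This is the main simplification, and it removes the case distinctions and the nested subsequences. Third, an explicit lower bound on the distance replaces the abstract lemmas on sequences.

The ingredients are classical. The descent computation is that of hybrid extragradient methods [12, 6, 4], and keeping an arbitrary test point in it is customary in ergodic analyses (see, e.g., [7]). One-sided bounds akin to our tangent inequality underlie the treatment of quadratic induced distances in [2, 10]. Our contribution is the observation that the rescaled entropy obeys the same kind of bound, so that it needs no separate convergence argument.

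Sections 2 and 3 fix the setting and the method. Section 4 contains the one lemma we need, and section 5 proves the theorem for the two induced distances used in [4]. Section 6 is a supplement. The wording of the theorem in [4] can be read as allowing other induced distances, and we cover that reading too.

## 2. Basic definitions

We write $D(A)$ and $G(A)$ for the domain and graph of an operator $A$. Throughout, $T$ is maximal monotone, $C$ is closed and convex, and $D(T)\cap\operatorname{int}C\ne\emptyset$.

Rockafellar's theorem [9] states that the sum of maximal monotone operators $A,B$ on $\mathbb R^n$ is maximal monotone if $D(A)\cap\operatorname{int}D(B)\neq\emptyset$. Thus $\hat T$ is maximal monotone, which gives Minty's criterion:
$$\langle w,\bar x-y\rangle\le0\quad\forall (y,w)\in G(\hat T)\qquad\Longrightarrow\qquad0\in\hat T(\bar x).\tag{2.1}$$
The maximality of $\hat T$, which is also the starting point of [4], is the only outside result we use.

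For $\varepsilon\ge0$, the enlargement of $T$ introduced in [5] is
$$T^\varepsilon(x):=\{v:\ \langle p-v,y-x\rangle\ge-\varepsilon\ \ \forall (y,p)\in G(T)\}.$$

A *proximal distance* [1, 4] is a nonnegative function $d$ such that, for each $u\in\operatorname{int}C$, the function $d(\cdot,u)$ is proper, closed, and convex, has domain in $C$, and has a continuous gradient $\nabla_1d(\cdot,u)$ defined exactly on $\operatorname{int}C$. It is paired with an *induced distance* $H:C\times\operatorname{int}C\to[0,\infty)$ which satisfies, for some $\gamma>0$,
$$\langle y-x,\nabla_1d(x,u)\rangle\le H(y,u)-H(y,x)-\gamma H(x,u)\tag{H3}$$
for all $y\in C$ and $x,u\in\operatorname{int}C$. (Finiteness of $H$ is implicit in this inequality.) We keep the labels of [4]. The other axioms listed there are not needed before section 6.

## 3. Inexact proximal point method

The theorem of [4] concerns two settings. To treat them together, we attach to each a weight $r:\operatorname{int}C\to(0,\infty)$.

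**(a) Double regularizations.** Here (H3) holds with $H(y,u)=\kappa\|y-u\|^2$ for some $\kappa>0$, and $r\equiv1$. In [4], $d$ is a double regularization on a box with parameter $\mu>1$, and $\kappa=(\mu+1)/2$. The particular form of $d$ and $C$ will play no role.

**(b) Rescaled entropy.** Here $C=\mathbb R^n_+$, $r(u)=\min_iu_i$, $\gamma=1$, and
$$d(y,u)=H(y,u)=\sum_{i=1}^n\Big(y_i\ln\frac{y_i}{u_i}+u_i-y_i\Big),\qquad 0\ln0:=0.$$
In this setting (H3) holds with equality, because $\nabla_1d(x,u)$ has coordinates $\ln(x_i/u_i)$ and
$$H(y,u)-H(y,x)=\sum_{i=1}^n\Big(y_i\ln\frac{x_i}{u_i}+u_i-x_i\Big).\tag{3.1}$$

Fix $x^0\in\operatorname{int}C$, $c_1>0$, $\sigma\in[0,1)$, and stepsizes $\lambda_k>0$. Write
$$r_{k-1}:=r(x^{k-1}),\qquad\delta_k:=H(x^k,x^{k-1}).$$
At iteration $k\ge1$, the method accepts any $\tilde x^k,x^k\in\operatorname{int}C$, $\tilde v^k\in\mathbb R^n$, and $\varepsilon_k\ge0$ such that
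$$\tilde v^k\in T^{\varepsilon_k}(\tilde x^k),\qquad r_{k-1}\nabla_1d(x^k,x^{k-1})=-\lambda_k\tilde v^k,\tag{3.2}$$
$$H(\tilde x^k,x^k)\le c_1\delta_k,\tag{E1}$$
$$\lambda_k\big(\varepsilon_k+\langle\tilde v^k,\tilde x^k-x^k\rangle\big)\le\sigma\gamma\,r_{k-1}\delta_k.\tag{E2}$$

This is [4, Definition 3.1] in setting (a) and [4, Definition 3.2] in setting (b). The additional relation (B12) of [4] only names a residual and requires $\tilde x^k\in\operatorname{int}C$.

## 4. Two estimates for the proximal pairs

In setting (a), put $\psi(u):=\sqrt\kappa\,u$ and $L:=2\kappa$. In setting (b), put $\psi(u):=(\sqrt{u_1},\dots,\sqrt{u_n})$ and $L:=1$. In both settings $\psi$ is continuous and injective on $C$, and its inverse is Lipschitz on bounded sets. The formulas for $H$ also show that $H(y,u)\to0$ as $u\to y\in C$.

**Lemma 4.1.** *In settings* (a) *and* (b), *for all $y\in C$ and $x,u\in\operatorname{int}C$,*
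$$\|\psi(y)-\psi(u)\|^2\le H(y,u),\tag{4.1}$$
$$r(u)\big[H(y,u)-H(y,x)\big]\le L\,\|y-u\|\,\|x-u\|.\tag{4.2}$$

*Proof.* In (a), inequality (4.1) is an equality, and (4.2) follows from
$$\|y-u\|^2-\|y-x\|^2=2\langle y-u,x-u\rangle-\|x-u\|^2.$$

In (b), we use $\ln t\le t-1$ twice. For $y_i>0$ it gives
$$y_i\ln(y_i/u_i)=-2y_i\ln\sqrt{u_i/y_i}\ \ge\ 2y_i-2\sqrt{y_iu_i},$$
and the resulting bound also holds for $y_i=0$. Adding $u_i-y_i$ and summing yields (4.1), the familiar comparison of the Hellinger and Kullback–Leibler distances. Applied to (3.1), the same inequality gives
$$H(y,u)-H(y,x)\le\sum_{i=1}^n\frac{(y_i-u_i)(x_i-u_i)}{u_i}.$$
Since $0<r(u)/u_i\le1$, the Cauchy–Schwarz inequality yields (4.2). ∎

## 5. Convergence analysis

**Theorem 5.1** (Burachik and Dutta [4, Theorem 5.6]). *In setting* (a) *or* (b), *let the iterates satisfy* (3.2), (E1), *and* (E2), *with $\lambda_k\ge\hat\lambda>0$. If $VIP(T,C)$ has a solution, then $\{x^k\}$ converges to a solution. In particular, every accumulation point of $\{x^k\}$ is a solution.*

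*Proof.* **Step 1: the basic inequality.** Let $(y,w)\in G(\hat T)$, and choose $p\in T(y)$ with $w-p\in N_C(y)$. Since $\tilde x^k\in C$ and $\tilde v^k\in T^{\varepsilon_k}(\tilde x^k)$,
$$\langle w,\tilde x^k-y\rangle\le\langle p,\tilde x^k-y\rangle\le\varepsilon_k+\langle\tilde v^k,\tilde x^k-x^k\rangle+\langle\tilde v^k,x^k-y\rangle.$$
Multiply by $\lambda_k$, apply (E2) and (3.2), and then apply (H3):
$$\begin{aligned}\lambda_k\langle w,\tilde x^k-y\rangle&\le r_{k-1}\big[\sigma\gamma\delta_k+\langle y-x^k,\nabla_1d(x^k,x^{k-1})\rangle\big]\\&\le r_{k-1}\big[H(y,x^{k-1})-H(y,x^k)-(1-\sigma)\gamma\delta_k\big].\end{aligned}\tag{5.1}$$

**Step 2: testing at a solution.** If $z$ is a solution, we may take $(y,w)=(z,0)$ and obtain
$$H(z,x^k)+(1-\sigma)\gamma\delta_k\le H(z,x^{k-1}).\tag{5.2}$$
Hence $\sum_k\delta_k<\infty$, and $\{x^k\}$ is bounded by (4.1). Choose an infinite set $K$ of indices along which $x^{k-1}$ converges to some $\bar x\in C$. By (4.1) and (E1),
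$$\|\psi(x^k)-\psi(x^{k-1})\|^2\le\delta_k,\qquad\|\psi(\tilde x^k)-\psi(x^k)\|^2\le c_1\delta_k.\tag{5.3}$$
Therefore $x^k\to\bar x$ and $\tilde x^k\to\bar x$ along $K$.

**Step 3: testing at an arbitrary point.** For every $(y,w)\in G(\hat T)$, inequalities (5.1) and (4.2) give
$$\langle w,\tilde x^k-y\rangle\le L\,\|y-x^{k-1}\|\,\frac{\|x^k-x^{k-1}\|}{\lambda_k}.\tag{5.4}$$
The right-hand side tends to zero along $K$, so $\langle w,\bar x-y\rangle\le0$. By (2.1), $\bar x$ is a solution.

We may now take $z=\bar x$ in (5.2). The sequence $\{H(\bar x,x^k)\}$ is nonincreasing and tends to zero along $K$, so it tends to zero. By (4.1), $x^k\to\bar x$. ∎

The lower bound on $\lambda_k$ was used only to pass to the limit in (5.4). It can therefore be weakened to the condition that Brézis and Lions [3] gave for the classical proximal method.

**Corollary 5.2.** *Theorem 5.1 remains true if $\lambda_k\ge\hat\lambda>0$ is replaced by $\lambda_k>0$ and $\sum_k\lambda_k^2=\infty$.*

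*Proof.* Since $\{x^k\}$ is bounded and $\psi^{-1}$ is Lipschitz on bounded sets, (5.3) gives $\sum_k\|x^k-x^{k-1}\|^2<\infty$. Hence $\liminf_k\|x^k-x^{k-1}\|/\lambda_k=0$. In Step 2, choose $K$ so that this ratio also tends to zero along $K$. ∎

## 6. Other induced distances

The proof in [4] takes $H$ to be the function displayed in (a) or (b), so Theorem 5.1 contains everything that it establishes. The statement of [4, Theorem 5.6], however, can be read as allowing any $H:C\times\operatorname{int}C\to[0,\infty)$ that satisfies (H3) and the following axioms.

- **(H1)** For $u\in\operatorname{int}C$, the function $H(u,\cdot)$ is continuous and $H(u,u)=0$.
- **(H2)** For $y\in C$, the sublevel sets of $H(y,\cdot)$ are bounded.
- **(H5)** If $y\in C$, $u\in\operatorname{int}C$, and $m=\alpha y+(1-\alpha)u$ with $0<\alpha<1$, then $H(y,m)+H(m,u)\le H(y,u)$.
- **(H6)** If $\{p^k\},\{q^k\}\subset\operatorname{int}C$ converge to different limits, then $\liminf_kH(p^k,q^k)>0$.

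To cover this reading, we need part of the definition of a double regularization. The set $C$ is a box with sides $[a_i,b_i]$, possibly unbounded, and $d(x,u)=\sum_id_i(x_i,u_i)$, with the quadratic term included in $d_i$. Writing $d_i'$ for the derivative in the first variable, we have the following.

- **(DR1)** The function $d_i(\cdot,t)$ is convex and is minimized at $t$.
- **(DR2)** The derivative $d_i'$ exists on $(a_i,b_i)^2$ and is continuous at each point $(t,t)$.
- **(DR4)** For some $M$, we have $|d_i'(s,t)|\le M|s-t|$ whenever $t\le s$ are both close enough to a finite $a_i$, or $s\le t$ are both close enough to a finite $b_i$.

**Proposition 6.1.** *Let $H$ satisfy* (H1)–(H3), (H5), *and* (H6). *Suppose that either $d$ is a double regularization and $r\equiv1$, or $C,d,r$ are as in* (b) *and $\gamma$ is replaced by $1$ in* (E2). *Let the iterates satisfy* (3.2), (E1), *and* (E2), *with $\lambda_k\ge\hat\lambda>0$. If $VIP(T,C)$ has a solution, then every accumulation point of $\{x^k\}$ is a solution.*

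*Proof.* For the entropy, the axioms determine $H$ at interior points. Indeed, using (H3) as written and with $x,u$ interchanged gives
$$\sum_i(y_i-x_i)\ln\frac{x_i}{u_i}\le H(y,u)-H(y,x)\le\sum_i(y_i-u_i)\ln\frac{x_i}{u_i}.$$
Letting $x\to u$ shows that $H(y,\cdot)$ is differentiable, with the same partial derivatives $1-y_i/u_i$ as $d(y,\cdot)$. For $y\in\operatorname{int}C$, both functions vanish at $y$, so they coincide. The method evaluates $H$ only at interior points, and hence Theorem 5.1 applies.

Now let $d$ be a double regularization. Inequalities (5.1) and (5.2) did not use the formula for $H$, so they still hold and $\delta_k\to0$. Suppose that $x^{k-1}\to\bar x$ along $K$. All limits below are taken along $K$.

We first repeat an argument from [12]: for interior points, $q^k\to\bar x$ and $H(p^k,q^k)\to0$ imply $p^k\to\bar x$. Otherwise $\|p^k-q^k\|>\eta>0$ along a subsequence. The points $m^k\in[q^k,p^k]$ at distance $\eta$ from $q^k$ then satisfy $H(m^k,q^k)\to0$ by (H5), and a convergent subsequence of them contradicts (H6). It follows that $x^k\to\bar x$ and then, by (E1), that $\tilde x^k\to\bar x$.

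Fix $y\in C$ and an index $i$, and abbreviate $s=x_i^k$ and $t=x_i^{k-1}$. By the first line of (5.1), the bound $\lambda_k\ge\hat\lambda$, and (2.1), it suffices to prove
$$\limsup\,(y_i-s)\,d_i'(s,t)\le0.\tag{6.1}$$
If $a_i<\bar x_i<b_i$, then $d_i'(s,t)\to0$ by (DR1) and (DR2). Otherwise we may assume by symmetry that $\bar x_i=a_i$. Then (DR1) and (DR4) give $d_i'(s,t)\le M|s-t|$ for large $k$, so
$$\limsup\,(y_i-a_i)\,d_i'(s,t)\le0.\tag{6.2}$$

Let $p(\tau)$ be a fixed interior point with its $i$th coordinate replaced by $\tau$, and put $\phi(\tau):=H(p(a_i),p(\tau))$. By (H3),
$$(a_i-s)\,d_i'(s,t)\le\phi(t)-\phi(s)\qquad\forall s,t\in(a_i,b_i).\tag{6.3}$$
The left-hand side is nonnegative when $s<t$, so $\phi$ is nondecreasing. Being nonnegative, $\phi$ has a finite limit at $a_i$. Thus the right-hand side of (6.3) tends to zero along $K$, and together with (6.2) this proves (6.1). ∎

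## 7. Concluding remarks

In settings (a) and (b), convergence follows from the single inequality (5.1), tested first at a solution and then at an arbitrary point of $G(\hat T)$. The value of the weight $r_{k-1}$ matters only in (4.2), where it cancels the singularity of the entropic distance in its second argument. Once that is done, the entropic method needs paramonotonicity no more than the quadratic one does. The argument relies on this cancellation, and we make no claim about the entropic method without rescaling.
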